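# Teaching Reversal and Transitivity with Sentences That State No Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auto-regressive model trained on "$A\to B$" typically cannot complete "$B\gets$". Trained on "$A\to B$" and "$B\to C$", it typically cannot pass from $A$ to $C$ in one step. Zhu et al. (2024) proved these failures for simple models and traced them to asymmetric and intransitive weights. We ask whether sentences that carry no facts can impose the missing structure, with the model and the loss unchanged. One task suffices: *given two tokens, repeat either one with probability 1/2*. In their one-layer transformer, ranking both tokens first is equivalent to the weights defining a pseudometric. Symmetry then yields reversal, and the triangle inequality yields composition. We analyze gradient flow on one-way facts mixed with this task. (1) In the bilinear model of dimension $d$, sentences about $d+1$ unrelated tokens make the weight matrix symmetric in the limit. The model then reverses almost all of its facts, nearly up to its storage capacity. (2) The one-layer transformer reverses every fact in polynomial time, using an amount of auxiliary data that is optimal up to a constant factor. (3) The same transformer learns the symmetric transitive closure of its facts, and answers multi-hop queries in either direction without chain-of-thought.

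## 1 Introduction

Large language models (LLMs) store many facts but often miss their simplest consequences. A model that has learned *Tom is the parent of John* may be unable to name the parent when prompted with *John*. This is the reversal curse [2]. Similar failures occur when two separately learned facts must be combined without chain-of-thought (COT) [3].

Zhu et al. [1] explain both failures through training dynamics. Cross-entropy (CE) training raises the weight from $A$ to $B$ without raising the weight from $B$ to $A$, or from $A$ to $C$. They observe that reversal would be automatic if the parameters were confined to a suitable subspace. They regard hard-coding that subspace as impractical, and their analysis suggests that learning it from samples is also hard.

The samples they consider are other facts shown in both directions. This leaves a question open:

*Can ordinary training sentences, written without knowing the facts, confine the weights to such a subspace?*

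We show that they can. When a prompt has two equally likely continuations, CE training equates two logits, which is a linear constraint on the weights. For the prompt "name one of $x$ and $y$", these constraints amount to symmetry. Our contributions are as follows.

- **Bilinear models (Section 3).** We add $d(d+1)$ sentences about $d+1$ tokens that occur in no fact. If the vocabulary has polynomial size and $d\log d\ll n\ll d^2/\log^3 d$, gradient flow reverses a $1-o(1)$ fraction of $n$ facts. This happens although $B$ never occurs in a prompt and $A$ never occurs as a label.
- **Reversal in one-layer transformers (Sections 4.1 and 4.3).** We use the model, facts and test prompts of [1]. With $2n^2$ extra sentences, the reversal error is bounded by a multiple of the excess training loss and is $\tilde O(1/t)$. Any auxiliary dataset that achieves reversal without knowing the facts needs $\Omega(n^2)$ tokens. Convergence persists when attention is trained at a small positive rate.
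- **Multi-hop reasoning (Section 4.2).** The same task makes each row of the weight matrix concentrate on a connected component of the fact graph, whatever its diameter. No multi-hop or reversed example is needed. Reversal and composition thus receive a common treatment, which [1] lists as a future direction.

### 1.1 Related works

**Reversal curse.** Known remedies reverse the training text [5] or change the objective [6, 12]. Experiments also show that transformers trained from scratch can learn reversal from two-way examples [10, 11].

The closest work is the identity bridge of Ma et al. [7], which adds the fact-free sentences "$A\to A$". Their theorem concerns a factorized output-value matrix, frozen attention, one-hot entities, and a backward relation embedded as the negative of the forward one. It gives a positive reversal margin for the solution, assumed unique, of a nuclear-norm program.

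Our results need no factorization or special relation embeddings, and they concern the training trajectory itself. In the unfactorized transformer of [1], identity sentences provably cannot help (Proposition 4.2). The identity bridge is cheaper for one-hot embeddings, since it uses one sentence per entity. Our Theorem 1, on the other hand, uses no auxiliary sentence about any entity.

**Multi-hop reasoning.** Lin et al. [8] introduced the identity bridge and proved two-hop generalization through a nuclear-norm bias. Xu et al. [9] obtain two-hop generalization from it through feature alignment. The idea of fact-free auxiliary data comes from this line of work. Our mechanism is different: it operates in a convex model and handles any number of hops in both directions.

**Training dynamics.** The transformer we study is due to Tian et al. [4]. Extending [14], Thrampoulidis [13] showed that prompts with several labels impose linear equations on a linear model, and that gradient descent maximizes the margin subject to them. We use this principle and include a proof for gradient flow. For trained attention we adapt the normalized-margin argument of Lyu and Li [15]. The proof of Theorem 1 also uses outer-product memories [16, 17], a perceptron-style covering argument as in [19], and the swapping argument of [20].

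## 2 Preliminaries

**Basic notations.** The vocabulary $\mathcal V$ has size $M\ge20$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $e_x$ for the one-hot vector of token $x$.

**Auto-regressive models.** A sentence $(s,y)$ consists of a prompt $s$ and a last token $y$, its label. A model assigns logits $l(v|s)$ to all $v\in\mathcal V$, and $p(\cdot|s)$ is their softmax.

A dataset is a finite set of sentences with positive weights $\mu_{s,y}$ that sum to one. Let $\mu$ be the smallest weight, $\mu_s=\sum_y\mu_{s,y}$, and $q_s(y)=\mu_{s,y}/\mu_s$. As in [1], the loss is taken on the last token. The CE loss and the excess loss are
$$L=-\sum_{(s,y)}\mu_{s,y}\log p(y|s),\qquad E=\sum_s\mu_s\,\mathrm{KL}\big(q_s\,\|\,p(\cdot|s)\big).$$
They differ by a constant. We run unconstrained gradient flow from zero initialization, and write $p_t$ and $E_t$ for values at time $t$.

**Echo sentences.** Let "?" be a query token, read as "name one of these". For distinct tokens $x,y$, the *echo sentences on $\{x,y\}$* are
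$$x\ \ y\ \ ?\ \ x\qquad\text{and}\qquad x\ \ y\ \ ?\ \ y,$$
taken with equal weights. Our models ignore the order of $x$ and $y$ in the prompt. The pairs $\{x,y\}$ are always chosen without knowing which entities are related.

## 3 Bilinear Models

**Datasets.** As in [1], tokens are identified with fixed i.i.d. embeddings drawn from $\mathcal N(0,I_d/d)$. Fix distinct tokens $a_1,\dots,a_n$, $b_1,\dots,b_n$ and $z_0,\dots,z_d$. The training set consists of the facts $(a_i,b_i)$ and the echo sentences on all pairs $\{z_j,z_k\}$. The weights are otherwise arbitrary. No fact is shown in reverse.

**Bilinear model.** The parameter is $\Theta\in\mathbb R^{d\times d}$, and
$$l(v|x)=x^\top\Theta v,\qquad l(v|x\,y\,?)=(x+y)^\top\Theta v/\sqrt2 .$$
The first formula is the bilinear model of [1]. The second is what their transformer computes with fixed embeddings and uniform attention.

**Proposition 3.1 (Echo sentences force symmetry).** *Almost surely, the two labels of every echo prompt have equal logits if and only if $\Theta=\Theta^\top$ and $z_j^\top\Theta z_j$ does not depend on $j$.*

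*Proof.* Put $A=\Theta-\Theta^\top$ and $g_j=z_j^\top\Theta z_j$. Equality of the logits reads $z_j^\top Az_k=g_j-g_k$ for all $j,k$. This implies $(z_j-z_0)^\top A(z_k-z_0)=0$. The vectors $z_j-z_0$, $j\ge1$, almost surely form a basis. Hence $A=0$ and all $g_j$ agree. The converse is immediate. ∎

These are $\binom{d+1}{2}$ equations, and fewer than $\binom d2$ linear equations cannot force symmetry. Symmetry alone does not give reversal, however. It equates $l(a_i|b_i)$ with $l(b_i|a_i)$, but the competing logits $l(v|b_i)$ must still be controlled.

**Theorem 1 (Reversal from unrelated sentences).** *There are absolute constants $c,C>0$ with the following property. Suppose $n\ge d$ and $\epsilon:=\sqrt{n\log M}/d\le c$. With probability at least $1-C/M$ over the embeddings, as $t\to\infty$:*

1. *$\Theta_t-\Theta_t^\top\to0$;*
2. *$p_t(b_i|a_i)\to1$ for all $i$;*
3. *$p_t(a_i|b_i)\to1$ for all but at most $C(\epsilon n+d)\log M$ indices $i$.*

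The proof is in Appendix B. For $M=\mathrm{poly}(d)$, the fraction of exceptions vanishes when $d\log d\ll n\ll d^2/\log^3d$. Up to logarithmic factors, $d^2$ is the storage capacity of a linear memory even for one direction [17, 18]. Near the upper end of this range, the auxiliary data exceed the facts only by a polylogarithmic factor.

The negative theorem of [1] assumes $d\ge\mathrm{poly}(M)$. Here the vocabulary is larger than the dimension, which lets a small set of tokens constrain the whole matrix.

## 4 One-Layer Transformers

**One-layer transformer.** We use the reparameterized model of [1, 4], with $Y,Z\in\mathbb R^{M\times M}$. In a prompt $s=(x_1,\dots,x_T)$, the last token is the query and the others are contextual. Let $f_s$ be the unit vector in the direction of $\sum_{k<T}\exp(Z_{x_T,x_k})\,e_{x_k}$. The logit vector is $Y^\top f_s$, and the flow is
$$\dot Y=-\nabla_YL=\sum_s\mu_sf_s\big(q_s-p(\cdot|s)\big)^\top,\qquad \dot Z=-\eta\nabla_ZL. \tag{1}$$
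For a three-token sentence "$x\to y$", the logit vector is row $x$ of $Y$, whatever the relation token. Define
$$\rho(x,y)=Y_{xx}-Y_{xy}.$$

**Proposition 4.1 (Echo sentences express the metric axioms).** *Let $\mathcal X$ be a set of at least three tokens, and let $w_x=\exp(Z_{?,x})$. For any $Y$ and $Z$, the following are equivalent:*

1. *For all distinct $x,y\in\mathcal X$, both $x$ and $y$ maximize $p(\cdot|x\,y\,?)$ over $\mathcal X$.*
2. *The function $\tilde\rho(x,y)=w_x\rho(x,y)$ is a pseudometric on $\mathcal X$.*

*Proof.* Up to a term that does not depend on $v$,
$$l(v|x\,y\,?)=-\frac{\tilde\rho(x,v)+\tilde\rho(y,v)}{\sqrt{w_x^2+w_y^2}}. \tag{2}$$
Since $\tilde\rho(y,y)=0$, statement 1 says that $\tilde\rho(x,y)\le\tilde\rho(x,v)+\tilde\rho(y,v)$ for all $x\neq y$ and all $v$. This is a classical form of the metric axioms. Taking $v=x$ gives symmetry, and hence the triangle inequality. Adding two triangle inequalities through a third point gives nonnegativity. The converse is immediate. ∎

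Theorems 2 and 3 take $\eta=0$, so that attention is uniform. Section 4.3 treats $\eta>0$.

### 4.1 Main results for the reversal curse

**Datasets.** Let $n\ge2$, and let $a_1,\dots,a_n,b_1,\dots,b_n$ be distinct entity tokens. The training set contains:

- the facts "$a_i\to b_i$", with a common weight;
- the echo sentences on $\{a_i,b_j\}$ for all $i,j$, with a common weight;
- any further three-token sentences whose first tokens differ from each other and from all $a_i,b_i$.

The echo sentences depend on the two sets of entities but not on the matching between them. This setting covers the dataset of [1, Section 4.1]. Take $a_i$ and $b_i$ to be the first and last tokens of its one-way sentences, and treat its two-way pairs as further sentences.

**Theorem 2 (Reversal).** *Let $\eta=0$. For every $i$ and every $t\ge1$,*
$$\max\big\{1-p_t(b_i|a_i\to),\ 1-p_t(a_i|b_i\gets)\big\}\ \le\ \frac{5M}{\mu}\,E_t\ \le\ \frac{25M^3\log^2(Mt)}{\mu\,t}.$$

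The proof is in Appendix C.1. Without echo sentences, $p_t(a_i|b_i\gets)=1/M$ at all times [1]. With them, the fact "$a_i\to b_i$" raises $Y_{a_ib_i}$ and unbalances the prompt "$a_i\,b_i\,?$". The gradient restores the balance by raising $Y_{b_ia_i}$.

Echo sentences contribute no gradient to the rows of other tokens. This avoids a drawback of symmetric losses noted in [1]: they would also reverse sentences such as "John is tall".

Both the number and the length of the echo sentences are needed.

**Proposition 4.2 (Lower bounds).** *Fix disjoint token sets $\mathcal A,\mathcal B$ of size $n$ and any auxiliary sentences. Add the facts "$a\to\pi(a)$" for a uniformly random bijection $\pi:\mathcal A\to\mathcal B$. For all $\eta,t\ge0$:*

1. *If the auxiliary sentences have $T$ contextual tokens in total, the expected fraction of $a\in\mathcal A$ with $p_t(a|\pi(a)\gets)>1/M$ is at most $T/n^2$.*
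2. *If all auxiliary sentences have three tokens, the expected average of $p_t(a|\pi(a)\gets)$ over $a$ is at most $1/n$.*

The proof is in Appendix C.2. The echo sentences of Theorem 2 have $T=4n^2$.

### 4.2 Chain-of-thought

The model makes the same prediction for "$A\to$" and "$A\leadsto$", so no training set can make both correct. We therefore use two-token relations for the queries, as in [1, Section 4.3].

**Datasets.** Let $\mathcal X$ be a set of entities. Let $\mathcal T_1,\dots,\mathcal T_k\subseteq\mathcal X$ be nonempty types, named by distinct tokens $\mathtt R_1,\dots,\mathtt R_k\notin\mathcal X$. The training set contains:

- any three-token facts "$x\to y$" with $x,y\in\mathcal X$;
- the echo sentences on all pairs in $\mathcal X$;
- the sentences "$\mathtt R_j\ ?\ y$" for $y\in\mathcal T_j$ (such as "name a country"), with a common weight for each $j$.

The weights are otherwise arbitrary. Join two entities if they occur in the same fact, and let $\mathcal C(x)$ be the connected component of $x$. Let $h\ge1$ bound the diameters of the components, and put $\theta=1-\max_x|\mathcal C(x)|/|\mathcal X|$.

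Let $\Lambda_t$ be the largest loss $-\log p_t(y|s)$ of a fact or an echo sentence, and put
$$B_t=h\Lambda_t+\log(M/\mu).$$
The loss $L$ never exceeds its initial value $\log M$. Hence $\Lambda_t\le(\log M)/\mu$, and $B_t$ is bounded in time.

**Theorem 3 (Symmetric transitive closure).** *Let $\eta=0$, and suppose there are at least three components. For all $t\ge1$, $x\in\mathcal X$, $y,y'\in\mathcal C(x)$ and $v\in\mathcal V\setminus\mathcal C(x)$, the weights at time $t$ satisfy*
$$|Y_{xy}-Y_{xy'}|\le4h\Lambda_t,\qquad Y_{xy}-Y_{xv}\ge\frac{\theta}{\sqrt2}\log t-8B_t .$$
*Moreover, if $\mathcal C(x)\cap\mathcal T_j=\{y\}$, then*
$$p_t(y\,|\,x\ \mathtt R_j\ ?)\ \ge\ 1-e^{7B_t}\,t^{-\theta/3}\ \longrightarrow\ 1 .$$

For example, from facts "person $\to$ city" and "city $\to$ country", the model learns each person's country. It has never seen a prompt that contains both an entity and a type token.

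The general bound on $\Lambda_t$ guarantees only exponential training time. For chains of any fixed length, such as $A_i\to B_i\to C_i$, the time is polynomial.

**Corollary 4.3 (Chains).** *Let the facts form $n\ge3$ disjoint chains $x_i^1\to\dots\to x_i^k$ that cover $\mathcal X$, where $k\ge2$. Let $\mathcal T_j=\{x_1^j,\dots,x_n^j\}$, and give all sentences equal weight. Then for all $i,j,j'$ and $t\ge1$,*
$$p_t\big(x_i^j\,|\,x_i^{j'}\ \mathtt R_j\ ?\big)\ge1-M^{91k^2}t^{-2/9}.$$

Both proofs are in Appendix C.3. Without echo sentences, this probability is at most $1/n$ whenever $j\ne j'+1$, because all tokens of $\mathcal T_j$ then have the same logit.

Unlike Theorem 2, these results do not fit the three-token facts exactly, since a metric cannot rank $y$ above $x$ in row $x$. The conflict is small if the echo sentences have small total weight $\lambda$. They contribute at most $2\sqrt2\lambda$ to the entrywise $\ell_1$ norm of the gradient in (1), and the full gradient tends to zero. So the weighted $\ell_1$ error on the facts, pooled by first token, is asymptotically at most $2\sqrt2\lambda$.

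### 4.3 Roles of the attention score matrix

Training $Z$ could in principle shift all attention to one token of an echo prompt, which would cut the link between $Y_{ab}$ and $Y_{ba}$. A small learning rate does not by itself exclude this over unbounded time. The next theorem shows that it cannot happen once the loss is small.

**Theorem 4 (Reversal with trained attention).** *For the dataset of Section 4.1, there are $E_*,\eta_*>0$ with the following properties. For any $\eta\ge0$, if $E_t\le E_*$ at some time, then $E_t=O(1/t)$ and*
$$1-p_t(a_i|b_i\gets)=O(t^{-c})\quad\text{for all }i$$
*and some $c>0$. The hypothesis holds whenever $\eta\le\eta_*$.*

Here $c$ and the implied constants may depend on the dataset and on $\eta$. The proof is in Appendix C.4.

## 5 Conclusions

In the models of [1], asymmetry and intransitivity can be removed by data alone. Repeating one of two tokens at random imposes the metric axioms on the weights, and CE training then derives reversed and composed facts from one-way facts. When the vocabulary exceeds the embedding dimension, symmetry can be taught on tokens unrelated to the facts.

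Our results concern gradient flow in one-layer models with single-token entities, and we report no experiments. Three questions remain. (1) Do echo sentences have the same effect in deep transformers, which might solve the echo task with a separate circuit? (2) Can fact-free data teach directed reachability, which Theorem 3 does not distinguish from connectivity? (3) Can the exceptional facts in Theorem 1 be removed, with a polynomial bound on training time?

## A Gradient Flow for Linear Models

Suppose the logits $l_W(v|s)$ are linear in a parameter $W$, so that $L$ is convex. This covers the bilinear model, and the transformer at any fixed $Z$.

Call a dataset *simple* if each prompt has one label or two equally weighted labels. A *separator* is a parameter under which, for every prompt, the labels have equal logits that exceed all other logits by at least 1.

For a simple dataset, let $o_s$ be the total probability of the non-labels divided by that of the labels. Let $\tau_s$ be the difference of the two label logits, with $\tau_s=0$ if there is one label. Direct calculation gives
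$$\mathrm{KL}\big(q_s\|p(\cdot|s)\big)=\log(1+o_s)+\log\cosh(\tau_s/2). \tag{3}$$
The vector $\tau=(\tau_s)_s$ is linear in $W$.

**Lemma 1 (Standard convex bounds).** *Gradient flow from zero satisfies $\|\nabla L(W_t)\|^2\le(\log M)/t$, and $E_t\le E(\bar W)+\|\bar W\|^2/(2t)$ for every $\bar W$. If the dataset is simple and $D$ is a separator, then for $t\ge1$,*
$$E_t\le\big(1+\tfrac12\|D\|^2\log^2(Mt)\big)/t .$$

*Proof.* By convexity, $\|\nabla L(W_t)\|^2$ is nonincreasing, and its integral is at most $L(0)=\log M$. Convexity also gives $\frac{d}{dt}\frac12\|W_t-\bar W\|^2\le E(\bar W)-E_t$. Integrate this and use that $E_t$ is nonincreasing. Finally, $\bar W=D\log(Mt)$ has $E(\bar W)\le1/t$ by (3). ∎

**Lemma 2 (Gradient at small loss).** *Let the dataset be simple. Suppose that $|l_W(v|s)|\le K\|W\|$ and $\operatorname{dist}(W,\ker\tau)\le K\|\tau(W)\|_\infty$ for all $W$. There are $E_*,C>0$, depending only on $K$ and $\mu$, such that the following holds whenever $E:=E(W)\le E_*$. Put $\psi=\log(1/E)$, and let $W'$ be the orthogonal projection of $W$ onto $\ker\tau$.*

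1. *We have $\|W-W'\|\le C\sqrt E$. Under both $W$ and $W'$, every label logit exceeds every non-label logit by at least $\psi-C$. In particular, $W'/(\psi-C)$ is a separator of norm at most $\|W\|/(\psi-C)$.*
2. *For every separator $D$, we have $\|\nabla E(W)\|\ge(1-CE^{1/4})\,E/\|D\|$.*

*We take $E_*$ small enough that $\psi\ge2C$ and $CE^{1/4}\le1/2$.*

*Proof.* Every prompt has KL divergence at most $E/\mu$. By (3), $o_s=O(E)$ and $\tau_s=O(\sqrt E)$. So labels have probability at least $1/3$ and non-labels have probability $O(E)$. Also $\|W-W'\|=O(\sqrt E)$, so the logits of $W$ and $W'$ differ by $O(\sqrt E)$. This proves part 1.

For part 2, put $\delta=E^{1/4}$ and $\bar W=W'+\delta D\in\ker\tau$. Then $o_s(\bar W)\le e^{-\delta+O(\sqrt E)}o_s(W)$. By (3), $\sum_s\mu_so_s(W)\le(1+O(E))E$. Therefore
$$E(\bar W)\le\sum_s\mu_so_s(\bar W)\le\big(1-\delta+O(\delta^2)\big)E .$$
By convexity,
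$$\|\nabla E(W)\|\ge\frac{E-E(\bar W)}{\|W-\bar W\|}\ge\frac{(\delta-O(\delta^2))\,E}{\delta\|D\|+O(\delta^2)} .$$
Since $\|D\|\ge1/(2K)$, part 2 follows. ∎

**Lemma 3 (Limit direction; cf. [13]).** *Suppose a simple dataset has a separator, and let $\hat W$ be the separator of least norm. Then $E_t\to0$, $\operatorname{dist}(W_t,\ker\tau)\to0$, and $W_t/\log(1/E_t)\to\hat W$.*

*Proof.* Lemma 1 gives $\psi_t:=\log(1/E_t)\to\infty$. A constant $K$ as in Lemma 2 exists because the dimension is finite. By Lemma 2(2),
$$\dot\psi_t=\|\nabla E\|^2/E_t\ge(1-o(1))\,\|\dot W_t\|/\|\hat W\| .$$
Hence $\|W_t\|\le(1+o(1))\|\hat W\|\psi_t$. The separators $W'_t/(\psi_t-C)$ therefore have norm at most $(1+o(1))\|\hat W\|$. Separators form a closed convex set, which has a unique point of least norm, so these separators converge to $\hat W$. Finally, $\|W_t-W_t'\|\to0$. ∎

## B Missing Proofs of Section 3

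In this appendix all implied constants are absolute. Since $n\ge d$, we have $\sqrt{(\log M)/d}\le\epsilon\le c$. Define
$$H=\sum_{i=1}^n\big(a_ib_i^\top+b_ia_i^\top\big),\qquad G=\sum_{j=0}^d\big(z_jz_j^\top-I/d\big),\qquad\bar z=\frac1{d+1}\sum_{j=0}^d z_j .$$

### B.1 Concentration

We use three standard facts [21, Lemma 2.7.7, Theorems 2.8.1 and 4.4.5].

- A product of two centered Gaussians with variances at most $\sigma^2$ has sub-exponential norm $O(\sigma^2)$.
- A sum of $N$ independent centered variables of sub-exponential norm at most $\kappa$ is $O(\kappa(\sqrt{Nu}+u))$ with probability at least $1-2e^{-u}$ (Bernstein's inequality).
- A $d\times(d+1)$ standard Gaussian matrix has operator norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$.

**Lemma 4.** *With probability $1-O(1/M)$, the following hold for all tokens $u,v$ and all $j$:*

1. *$u^\top v=\mathbf 1\{u=v\}+O(\epsilon)$.*
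2. *$u^\top Hv=\mathbf 1\{\{u,v\}=\{a_i,b_i\}\text{ for some }i\}+O(\epsilon)$.*
3. *$u^\top Gv=\mathbf 1\{u=v\in\{z_0,\dots,z_d\}\}+O(\epsilon)$.*
4. *$\|\sum_kz_kz_k^\top\|_{\rm op}=O(1)$, $\ \|\sum_ia_i\|\le2\sqrt n$, and $\|\bar z\|\le2/\sqrt d$.*
5. *$\sum_{k\ne j}|(z_j^\top z_k)^2-1/d|\le0.98$.*

*Proof.* Part 1 follows from Bernstein's inequality and a union bound.

For parts 2 and 3, condition on $u$ and $v$, with norms at most 2. Consider the terms of $H$ or $G$ that involve neither token. Their contributions are independent and centered, with sub-exponential norm $O(1/d)$. With probability $1-O(M^{-3})$, their sum is $O((\sqrt{n\log M}+\log M)/d)=O(\epsilon)$. At most two terms remain, and part 1 evaluates them.

Part 4 follows from the operator norm bound and from Bernstein's inequality for the squared norm of a Gaussian vector. It fails with probability $e^{-\Omega(d)}$.

For part 5, condition on $z_j$. Then $(z_j^\top z_k)^2=\|z_j\|^2\xi_k^2/d$ for $d$ independent standard Gaussians $\xi_k$. The sum is at most
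$$\frac1d\sum_k|\xi_k^2-1|+O(\epsilon)\cdot\frac1d\sum_k\xi_k^2 .$$
Since $\mathbb E|\xi^2-1|=4/\sqrt{2\pi e}<0.97$, Bernstein's inequality gives the claim with failure probability $e^{-\Omega(d)}$. For small $c$, each such failure probability is $O(M^{-3})$. A union bound completes the proof. ∎

### B.2 The limit is close to $H$

**Lemma 5.** *On the event of Lemma 4, a separator exists. The least-norm separator $\hat\Theta$ satisfies $\|\hat\Theta-H\|^2\le S$, where $S=C_0(\epsilon n+d)$ and $C_0$ is absolute.*

*Proof.* We first correct $H+2G$ so that the two labels of each echo prompt tie exactly. Let $Q_{jk}=(z_j^\top z_k)^2-1/d$. The diagonal entries of $Q$ are at least $0.99$, and its off-diagonal absolute row sums are at most $0.98$. Hence $Q$ is invertible and $\|Q^{-1}\|_{\infty\to\infty}\le100$. Put
$$r_j=z_j^\top(H+2G)z_j-2=O(\epsilon),\qquad\gamma=-Q^{-1}r,\qquad\Delta=\sum_k\gamma_kz_kz_k^\top .$$
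Then $\|\Delta\|_{\rm op}\le\|\gamma\|_\infty\|\sum_kz_kz_k^\top\|_{\rm op}=O(\epsilon)$. Moreover,
$$z_j^\top(H+2G+\Delta)z_j=2+\frac1d\sum_k\gamma_k$$
does not depend on $j$. So the symmetric matrix $H+2G+\Delta$ lies in $\ker\tau$.

By Lemma 4, its margins are $1-O(\epsilon)$ on facts and $\sqrt2-O(\epsilon)$ on echo prompts. Multiplying it by a suitable factor $1+O(\epsilon)$ gives a separator.

Write $P=2G+\Delta$. Lemma 4 gives
$$\|H\|^2=2\sum_ia_i^\top Hb_i=2n+O(\epsilon n),\qquad\langle H,P\rangle=2\sum_ia_i^\top Pb_i=O(\epsilon n),$$
and $\|P\|^2\le d\|P\|_{\rm op}^2=O(d)$. Therefore $\|\hat\Theta\|^2\le2n+O(\epsilon n+d)$.

Next, $\hat\Theta$ is symmetric by Proposition 3.1. Averaging the constraints $a_i^\top\hat\Theta(b_i-z_j)\ge1$ over $j$ gives
$$\langle\hat\Theta,H\rangle=2\sum_ia_i^\top\hat\Theta b_i\ge2n-2\Big\|\sum_ia_i\Big\|\,\|\hat\Theta\|\,\|\bar z\|\ge2n-O(n/\sqrt d).$$
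Since $1/\sqrt d\le\epsilon$, expanding $\|\hat\Theta-H\|^2$ proves the claim. ∎

### B.3 Proof of Theorem 1

Parts 1 and 2 follow from Lemmas 3 and 5 and Proposition 3.1.

For an entity $u$, let $u^*$ be the other token of its fact. Define the margin
$$m_W(u)=u^\top Wu^*-\max_{v\ne u^*}u^\top Wv .$$
By Lemma 3, $m_{\hat\Theta}(b_i)>0$ implies $p_t(a_i|b_i)\to1$. It therefore suffices to show that $m_{\hat\Theta}(b_i)\le0$ for only $O(S\log M)$ indices.

*A finite cover.* Let $J=\lceil128S\rceil$. Let $\mathcal W$ be the set of matrices obtained from $H$ by adding at most $J$ terms $\pm\frac1{16}uv^\top$, where $u,v$ are tokens. Then $|\mathcal W|\le(2M^2+1)^J$.

On the event of Lemma 4, some $W\in\mathcal W$ satisfies
$$|u^\top(\hat\Theta-W)v|\le1/8\quad\text{for all tokens }u,v. \tag{4}$$
To find it, start from $W=H$. While some pair violates (4), add $\pm\frac1{16}uv^\top$ with the sign of the violation. Since $\|uv^\top\|^2\le2$, each step lowers $\|\hat\Theta-W\|^2$ by at least $\frac1{64}-\frac1{128}=\frac1{128}$. By Lemma 5, the process stops within $J$ steps.

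*Swapping.* Generate the entity embeddings by drawing two i.i.d. vectors for each $i$, and tossing an independent fair coin to decide which one is $a_i$. Condition on all vectors, leaving only the coins random. The matrix $H$, the set $\mathcal W$, and the margin of each entity vector under each $W\in\mathcal W$ do not depend on the coins.

Call an entity vector *bad for $W$* if its margin is at most $1/2$. If a fixed $W$ has at least $r$ bad vectors, the probability that no $a_i$ is bad is at most $2^{-r}$. Take
$$r=J\log_2(2M^2+1)+\log_2M=O(S\log M).$$
By a union bound, with probability at least $1-1/M$, every $W\in\mathcal W$ with no bad $a_i$ has fewer than $r$ bad vectors.

Apply this to the matrix in (4). Since $m_{\hat\Theta}(a_i)\ge1$, we have $m_W(a_i)\ge3/4$, so no $a_i$ is bad. Hence fewer than $r$ of the $b_i$ are bad. Every other $b_i$ has $m_{\hat\Theta}(b_i)>1/4$. ∎

## C Missing Proofs of Section 4

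**Lemma 6 (Signs).** *For any dataset and any $\eta$, every row of $Y$ sums to zero. Also, $Y_{xv}\le0$ unless some sentence has contextual token $x$ and label $v$.*

*Proof.* In (1), $f_s$ is nonnegative and supported on the contextual tokens. The vector $q_s-p(\cdot|s)$ sums to zero and is negative on non-labels. ∎

### C.1 Proof of Theorem 2

For any $\eta$, the entity rows of $Y$ and row "?" of $Z$ evolve autonomously. Their equations and initial values are invariant under permutations of the index $i$, acting on both rows and columns. By uniqueness of solutions, the trajectory is invariant too.

In particular, $\rho(a_i,b_i)$ does not depend on $i$. Also, every echo prompt has $f_s=\alpha e_{a_i}+\beta e_{b_j}$, with common $\alpha,\beta>0$ satisfying $\alpha^2+\beta^2=1$.

**Lemma 7 (Transfer of margins).** *Let $\eta\ge0$, and suppose $\varepsilon:=E_t/\mu\le1/100$. Put $g=\log\frac1{2\varepsilon}$ and $\Gamma=(\alpha g-0.6)/\beta$. If $\Gamma>0$, then $1-p_t(a_i|b_i\gets)\le Me^{-\Gamma}$ for all $i$.*

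*Proof.* Every prompt has KL divergence at most $\varepsilon$. For the facts, (3) gives $o_s\le2\varepsilon$, and so
$$\rho(a_j,v)-\rho(a_j,b_j)\ge g\qquad(v\ne b_j). \tag{5}$$
For the echo prompts, (3) gives $\tau_s^2/8\le e^{0.01}-1$. By (2),
$$|\beta\rho(b_i,a_j)-\alpha\rho(a_j,b_i)|\le0.3\qquad\text{for all }i,j. \tag{6}$$
Each echo label has probability above $0.4$, and each non-label has probability at most $0.01$.

Fix $i$, and put $m(v)=Y_{b_ia_i}-Y_{b_iv}=\rho(b_i,v)-\rho(b_i,a_i)$. We show that $m(v)\ge\Gamma$ for all $v\ne a_i$.

- **$v=b_i$.** By (6) and (5), $\beta m(b_i)\ge-\alpha\rho(a_i,b_i)-0.3\ge\alpha g-0.3$.
- **$v=a_j$ with $j\ne i$.** By (6), invariance and (5),
$$\beta m(a_j)\ge\alpha\big(\rho(a_j,b_i)-\rho(a_j,b_j)\big)-0.6\ge\alpha g-0.6 .$$
- **$v=b_j$ with $j\ne i$.** On the prompt "$a_j\,b_i\,?$", the label $b_i$ has a larger logit than $b_j$. Thus
$$\beta\rho(b_i,b_j)\ge\alpha\big(\rho(a_j,b_i)-\rho(a_j,b_j)\big)\ge\alpha g .$$
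Hence $m(b_j)=\rho(b_i,b_j)+m(b_i)\ge2\Gamma$.
- **$v$ is none of the $a_j,b_j$.** Lemma 6 gives $Y_{b_iv}\le0$. It also shows that the $2n$ entity entries of row $b_i$ have a nonnegative sum. Summing $m$ over these entries yields $2nY_{b_ia_i}\ge(3n-2)\Gamma\ge2n\Gamma$. Hence $m(v)\ge\Gamma$. ∎

To bound $E_t$, we construct a separator $D$. For an entity $x$, set $D_{xv}=1$ if $v$ is the partner of $x$. Set $D_{xv}=0$ if $v=x$ or if $v$ is another entity on the opposite side. Set $D_{xv}=-3$ for all remaining $v$. For a further sentence with first token $x$ and label $y$, let row $x$ be $e_y^\top$. Let all other rows be zero.

Every three-token sentence then has margin 1. On an echo prompt the two labels have equal nonnegative logits, and all other logits are at most $-2/\sqrt2$. So $D$ is a separator, and $\|D\|^2\le9M^2$. Lemma 1 gives $E_t\le5M^2\log^2(Mt)/t$.

The forward error is at most $\varepsilon=E_t/\mu$. For the reverse error, suppose first that $\varepsilon\le1/100$. Lemma 7 with $\alpha=\beta=1/\sqrt2$ bounds it by $2e^{0.6\sqrt2}M\varepsilon\le5M\varepsilon$. If $\varepsilon>1/100$, then $5M\varepsilon>1$ and the bound is trivial. ∎

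### C.2 Proof of Proposition 4.2

By Lemma 6 and Jensen's inequality, $\sum_ve^{Y_{bv}}\ge M$. So $p_t(a|b\gets)>1/M$ requires $Y_{ba}>0$. For $b\in\mathcal B$, this requires an auxiliary sentence with contextual token $b$ and label $a$. At most $T$ pairs $(b,a)$ have such a sentence, and $\pi$ matches each pair with probability $1/n$. This proves part 1.

If all sentences have three tokens, each row of $Y$ evolves on its own, as observed in [1]. The rows indexed by $\mathcal B$ then do not depend on $\pi$. The expected average equals $n^{-2}\sum_{b\in\mathcal B}\sum_{a\in\mathcal A}p_t(a|b\gets)$, which is at most $1/n$. ∎

### C.3 Proofs of Theorem 3 and Corollary 4.3

*Proof of Theorem 3.* Fix $t$, and write $\Lambda=\Lambda_t$ and $B=B_t$.

*Step 1: rows vary slowly along the graph.* On a fact or an echo prompt, no logit exceeds a label logit by more than $\Lambda$. By (2), for all entities $x\ne y$ and all $v$,
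$$\rho(x,y)\le\rho(x,v)+\rho(y,v)+\sqrt2\Lambda. \tag{7}$$
Taking $v=x$ gives
$$|\rho(x,y)-\rho(y,x)|\le\sqrt2\Lambda. \tag{8}$$

Let $y\ne u$ be adjacent. The fact that joins them gives $\rho(y,u)\le\Lambda$ or $\rho(u,y)\le\Lambda$. By (8), both are at most $(1+\sqrt2)\Lambda$. For $x\ne y$, inequality (7) with $v=u$ now gives
$$\rho(x,y)-\rho(x,u)\le4\Lambda .$$

This bound also holds for $x=y$. Take a third entity $w$, and add (7) for the triples $(w,y,u)$ and $(w,u,y)$. This gives $\rho(y,u)+\rho(u,y)\ge-2\sqrt2\Lambda$. By (8), $-\rho(y,u)\le3\Lambda/\sqrt2\le4\Lambda$.

Exchanging $y$ and $u$, we obtain $|Y_{xy}-Y_{xu}|\le4\Lambda$ for every entity $x$. Summing along a path proves the first inequality of the theorem.

*Step 2: probability leaves the other components.* Let $D_{xv}=\mathbf 1\{v\in\mathcal C(x)\}$ for $x\in\mathcal X$, and let $D_{\mathtt R_jv}=\mathbf 1\{v\in\mathcal T_j\}$. Let all other rows be zero. Under $D$, every label of every training prompt has maximal logit, and every non-maximal logit is lower by at least $1/\sqrt2$. Hence every term is nonnegative in
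$$\langle-\nabla L,D\rangle=\sum_{(s,y)}\mu_{s,y}\sum_vp_t(v|s)\big(l_D(y|s)-l_D(v|s)\big).$$
By Lemma 1 and $\|D\|\le M$, the left side is at most $M\sqrt{(\log M)/t}$. Therefore
$$p_t(v|s)\le\frac{M^2}{\mu\sqrt t}\quad\text{whenever }l_D(v|s)\text{ is not maximal}. \tag{9}$$

*Step 3: distances between components diverge.* Let $v\notin\mathcal C(x)$ be an entity, and choose $w$ in a third component. Put $\Gamma=\sqrt2\big(\log(\mu\sqrt t/M^2)-\Lambda\big)$. Compare the label $w$ with $v$ on the prompt "$x\,w\,?$", and with $x$ on the prompt "$v\,w\,?$". By (2) and (9),
$$\rho(x,v)+\rho(w,v)-\rho(x,w)\ge\Gamma,\qquad\rho(v,x)+\rho(w,x)-\rho(v,w)\ge\Gamma .$$
Add these and apply (8) three times to get
$$\rho(x,v)\ge\Gamma-\frac{3\Lambda}{\sqrt2}\ge\frac{\log t}{\sqrt2}-4B .$$

Now let $v\notin\mathcal X$. Lemma 6 gives $Y_{xv}\le0$ and $\sum_{u\in\mathcal X}Y_{xu}\ge0$. Step 1 gives $|\rho(x,u)|\le4B$ for $u\in\mathcal C(x)$. Thus
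$$\rho(x,v)\ge Y_{xx}\ge\frac1{|\mathcal X|}\sum_{u\in\mathcal X}\rho(x,u)\ge\frac{\theta\log t}{\sqrt2}-4B .$$
In both cases, subtracting $\rho(x,y)\le4B$ proves the second inequality.

*Step 4: selecting the type.* By symmetry, row $\mathtt R_j$ is constant on $\mathcal T_j$. By Lemma 6, it is maximal there. So $p_t(y|\mathtt R_j\,?)\ge1/M$ for $y\in\mathcal T_j$, and (9) gives
$$Y_{\mathtt R_jy}-Y_{\mathtt R_jv}\ge\tfrac12\log t-\log(M^3/\mu)\qquad(v\notin\mathcal T_j).$$

On the prompt "$x\,\mathtt R_j\,?$", the logit of $v$ is $(Y_{xv}+Y_{\mathtt R_jv})/\sqrt2$. If $v\notin\mathcal C(x)$, the logit of $y$ exceeds it by at least $\frac\theta2\log t-6B$. If $v\in\mathcal C(x)\setminus\{y\}$, then $v\notin\mathcal T_j$, and the gap is at least $(\frac12\log t-4B)/\sqrt2$.

Both gaps are at least $\frac\theta3\log t-6B$. Summing over $v$ and using $M\le e^B$ completes the proof. ∎

*Proof of Corollary 4.3.* There are $N\le(nk)^2+nk\le M^2$ sentences, and $\mu=1/N$. Let $E'$ be the part of $E$ that comes from facts and echo prompts. The entity rows follow the gradient flow of $E'$.

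Compare with the matrix whose entity rows are those of $rI$, where $r=5\log M$. Under this matrix, each fact has loss at most $6\log M$. Each echo prompt has KL divergence at most $Me^{-r/\sqrt2}\le M^{-2}$. The comparison bound of Lemma 1, applied to $E'$, gives for $t\ge M^3r^2$
$$NE'_t\le6n(k-1)\log M+\tfrac32\le6nk\log M .$$

The trajectory is invariant under permutations of the chains. Since $n\ge3$, each fact or echo prompt has an orbit of at least $n$ prompts. So each has KL divergence at most $6k\log M$, and
$$\Lambda_t\le2(6k\log M+\log2)\le13k\log M .$$
With $h=k-1$, this gives $B_t\le13k^2\log M$. Also $\theta\ge2/3$, so Theorem 3 gives the claim. For $t<M^3r^2$, the claimed lower bound is negative. ∎

### C.4 Proof of Theorem 4

At every fixed $Z$, Lemma 2 applies to $Y$ with $K=n$. The first hypothesis holds because $\|f_s\|=1$. For the second, the entries $Y_{a_ib_j}$ and $Y_{b_ja_i}$ occur in $\tau_s$ only for the prompt "$a_i\,b_j\,?$", where their coefficients form a unit vector. Hence $\operatorname{dist}(Y,\ker\tau)\le\|\tau\|_2\le n\|\tau\|_\infty$. The constants $E_*$ and $C$ of Lemma 2 are therefore independent of $Z$.

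Suppose $E_{t_0}\le E_*$. Since $\dot E\le-\|\nabla_YE\|^2$, we have $E_t\le E_*$ for all $t\ge t_0$. Put $\psi=\log(1/E_t)$. Inserting the separator from Lemma 2(1) into Lemma 2(2) gives
$$\|\nabla_YE\|\ge(1-Ce^{-\psi/4})\,\frac{(\psi-C)\,E}{\|Y\|}. \tag{10}$$
Since $\dot\psi\ge\|\nabla_YE\|^2/E$, it follows that
$$\frac{d}{dt}\log\|Y\|\le\frac{\|\nabla_YE\|}{\|Y\|}\le\frac{\dot\psi}{(1-Ce^{-\psi/4})(\psi-C)}=\Big(\frac1\psi+O(\psi^{-2})\Big)\dot\psi .$$
Integrating gives $\|Y\|\le C_1\psi$ for all $t\ge t_0$ and some constant $C_1$. Then (10) gives $\dot E\le-E^2/(4C_1)^2$. Hence $E_t=O(1/t)$ and $\psi\ge\log t-O(1)$.

It remains to bound the attention weight $\alpha$ from below. By Lemma 2(1), the logit of $a_1$ exceeds that of $a_2$ by at least $\psi-C$ on the prompt "$a_1\,b_1\,?$". The same holds with $a_1$ and $a_2$ exchanged. When the two inequalities are added, row $b_1$ cancels:
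$$2(\psi-C)\le\alpha\,\big(Y_{a_1a_1}-Y_{a_1a_2}+Y_{a_2a_2}-Y_{a_2a_1}\big)\le2\alpha\|Y\| .$$
So $\alpha\ge1/(2C_1)$. For large $t$, Lemma 7 then applies with $\Gamma\ge\psi/(2C_1)-O(1)$. This gives $1-p_t(a_i|b_i\gets)=O(t^{-1/(2C_1)})$.

Finally, for $\eta=0$, Theorem 2 provides a time $t_0$ with $E_{t_0}\le E_*/2$. The solution of (1) at time $t_0$ depends continuously on $\eta$. Hence $E_{t_0}\le E_*$ for all sufficiently small $\eta$. ∎
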